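\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Business restrictions and bankrupt probability]
{Business restrictions and the bankrupt probability of a
dividend-maximizing company: a sharp comparison theorem in the
diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company chooses the drift and the positive volatility of its reserve
from a fixed compact menu of business policies. It maximizes the
expected dividends until bankruptcy, discounted at rate $c$. The reserve
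is a diffusion and earns no interest. We ask whether removing policies
from the menu can make such a company safer. Let $H$ be an independent,
positive and finite random horizon. We prove that no restriction of any
menu lowers the probability of bankruptcy before $H$, at any given
initial capital, if and only if $H$ is distributed as a nonnegative
variable plus an independent exponential time of mean $1/c$. If each
company starts from its own optimal dividend barrier, then mean $1/(2c)$
suffices, and this constant is sharp. In particular, a restriction never
lengthens the expected lifetime. For the company with debt liability
studied by Liang and Sun, the bankrupt probability under the
unconstrained optimal policy is therefore monotone at these horizons in
all five business parameters. The comparison can fail at every
deterministic horizon, and it can fail once a dividend barrier above the
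optimal one is imposed.
\vskip 8pt\noindent
{\bf MSC}(2020): Primary 91G50, 93E20; Secondary 60E15, 60J60, 91G05.
\vskip 8pt\noindent
{\bf Keywords:} Regular-singular control; Optimal dividends; Bankrupt
probability; Debt liability; Business restrictions; Stochastic order.
\end{abstract}
\maketitle

\section{\bf Introduction}
This paper is about a company that can switch among business policies
with different profits and risks, and that is run to maximize the present
value of its dividends. Such a company goes bankrupt with probability
one. A regulator or a creditor who wants to postpone the bankruptcy may
forbid some policies, for instance the most volatile ones. The company
then changes both its risk exposure and the capital that it keeps. We
determine when its response is certain to defeat the restriction.

The model goes back to Radner and Shepp \cite{RS}(1996); see also Dutta
and Radner \cite{DR}(1999). Reinsurance versions were solved by
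H{\o}jgaard and Taksar \cite{HT}(1999) and by Asmussen, H{\o}jgaard and
Taksar \cite{AHT}(2000). Choulli, Taksar and Zhou \cite{CTZ}(2003) treated
a company with profit rate $\mu$, volatility rate $\sigma$, debt rate
$\delta$ and business activity in an interval $[\alpha,\beta]$. Paulsen
\cite{Pa}(2003) and He, Hou and Liang \cite{HHL}(2008) raised the dividend
barrier until the bankrupt probability becomes acceptable. Regulatory
constraints on dividends and on risk remain an active subject; see Avanzi,
Wong and Zhu \cite{AWZ}(2026) and Bayraktar et al.\ \cite{BCLW}(2026).

Our starting point is the risk analysis of Liang and Sun
\cite[Section 4]{LS}(2010). For the model of \cite{CTZ} they bound the
bankrupt probability of the optimal policy from below. When
$2\delta/\mu<\alpha$ and the optimal barrier is held fixed, their bound
increases with $\sigma,\delta,\alpha$ and decreases with $\mu,\beta$. They
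read this as a statement about the risk of the company. The reading is
striking for $\beta$: permission to take more risk would make the company
safer. However, a lower bound need not move with the quantity that it
bounds, and the barrier depends on all five parameters.

The usual comparison theorems do not settle the matter. Pestien and
Sudderth \cite{PS}(1985) and B\"auerle and Bayraktar \cite{BB}(2014) treat
a controller who wants to avoid ruin, with criteria that are invariant
under time change. Hajek \cite{Ha}(1985) needs ordered coefficients.
Here the controller has another objective, the clock matters, and the
drift, the volatility and the reflecting barrier all change at once.
Economic reasoning is also divided. The asset substitution argument of
Jensen and Meckling \cite{JM}(1976) suggests that more freedom for the
shareholders hurts the creditors. Koehn and Santomero \cite{KS}(1980)
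showed in a static model that regulation can raise the probability of
failure.

We prove a comparison theorem for arbitrary compact menus of drifts and
positive volatilities that do not depend on the reserve. Let $c$ be the
discount rate. At equal initial capital, a larger menu gives a weakly
smaller probability of bankruptcy before $T$ plus an exponential time of
mean $1/c$, for every $T\ge0$. These horizons and their mixtures are the
only ones with this property. If each company starts from its own optimal
barrier, as in \cite{LS}, the mean can be reduced to $1/(2c)$ and no
further. All five monotonicity statements of \cite{LS} thus hold for the
true probability at these horizons. Those about $\mu$, $\sigma$ and
$\delta$ can fail at short deterministic horizons.

One special case is an envelope identity which we regard as known. The
optimal return function $V$ satisfies $\EE e^{-c\tau_x}=V'(x)/V'(0)$,
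where $\tau_x$ is the bankruptcy time from capital $x$. For Brownian
motion this follows from the formulas of Gerber and Shiu \cite{GS}(2004).
It compares Laplace transforms at the single point $c$. We know of no
earlier result that orders the laws of the bankruptcy times across
general menus. Our method is to take $V/V'$ as the state variable. The
menu then enters through one function, and the difference of two Laplace
transforms is given by exact identities in which the thresholds $c$ and
$2c$ appear as factors.

Section 2 sets up the model. Section 3 states the main result and its
economic meaning. Section 4 analyses two situations in which restrictions
do reduce risk, and Section 5 gives numerical examples. Section 6 lists
the properties of the return function and of the bankrupt probability
that we need. The main result is proved in Section 7, and the lemmas are
proved in the appendix.

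\section{\bf Mathematical Model}
A {\it menu} is a compact set $K\subset\mathbb R\times(0,\infty)$ with
$\bar m:=\max\{m:(m,v)\in K\}>0$. Its elements are called {\it options}.
A policy $\pi$ consists of a filtered probability space with a Brownian
motion $W$, a progressively measurable process $(m_t,v_t)\in K$, and an
adapted, nondecreasing, right-continuous dividend process $L$ with
$L_{0-}=0$. The reserve is
\begin{equation}\label{R}
dR_t=m_t\,dt+v_t\,dW_t-dL_t,\qquad R_{0-}=x>0,
\end{equation}
and we require $L_t-L_{t-}\le R_{t-}$. The bankruptcy time is
$\tau=\inf\{t\ge0:R_t\le0\}$. For a fixed discount rate $c>0$ put
\[
J(x,\pi)=\EE\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad V(x)=\sup_\pi J(x,\pi).
\]
Finite menus give the model of \cite{RS}. The company with debt liability
of \cite{CTZ,LS} has the menu
\begin{equation}\label{debt}
K=\{(a\mu-\delta,\,a\sigma):\ \alpha\le a\le\beta\},
\end{equation}
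where $0<\alpha\le\beta$, $\sigma>0$ and $\beta\mu>\delta\ge0$.

To the option $(m,v)$ we attach the line $p\mapsto2(m-cp)/v^2$. Every line
of negative slope belongs to exactly one point of
$\mathbb R\times(0,\infty)$, so a menu can be specified by its lines. Put
\begin{equation}\label{A}
A(p)=\max_{(m,v)\in K}\frac{2(m-cp)}{v^2},\qquad p\ge0 .
\end{equation}
This function is convex, its slopes lie between two negative constants,
and it vanishes at $p_0=\bar m/c$. With $A^+=\max(A,0)$ define
\begin{equation}\label{NB}
\begin{gathered}
N(p)=1+pA^+(p),\qquad B(p)=\frac{A^+(p)}{N(p)},\\
Y(p)=\exp\Big(-\int_0^pB(z)\,dz\Big),\qquad X(p)=\int_0^p\frac{dz}{N(z)}.
\end{gathered}
\end{equation}
Let $p(x)$ be the inverse function of $X$, and let $b_0=X(p_0)$.

By Lemma \ref{lV} below, it is optimal to use a maximizer in \eqref{A} at
$p=p(R_t)$ and to pay out all reserve above $b_0$. By Lemma \ref{lu}, the
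law of the bankruptcy time is the same for all optimal policies and
depends on the menu only through $A^+$. We denote this time by $\tau_x$.
We write $\tau_*=\tau_{b_0}$ when the company starts from its own barrier.

Objects that belong to a second menu $\wt K$ carry a tilde. We say that
$\wt K$ {\it improves on} $K$ if $\wt A^+\ge A^+$. This holds if
$K\subset\wt K$. More generally, it holds if for each $(m,v)\in K$ there
is $(\wt m,\wt v)\in\wt K$ with $\wt m\ge m$ and $\wt v\le v$. No
assumption is made on the other options of $\wt K$, which may be far more
volatile than those of $K$.

A {\it horizon} is a random variable $H$ with values in $(0,\infty)$,
independent of the reserve. The {\it bankrupt probability} at this horizon
is $\PP[\tau\le H]$. Let $\ee_\lambda$ be an independent exponential time
of mean $1/\lambda$. We denote by $\cH_\lambda$ the class of horizons
distributed as $H_0+\ee_\lambda$, where $H_0\ge0$ is independent of
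$\ee_\lambda$. It contains $T+\ee_\lambda$ for every $T\ge0$. It also
contains $\ee_s$ for $0<s\le\lambda$: take $H_0=0$ with probability
$s/\lambda$ and $H_0=\ee_s$ otherwise. Hence $\cH_c\subset\cH_{2c}$.

\section{\bf Main Result}
We state the result and then interpret it. The proofs are in Section 7.

\begin{theorem}\label{main}
Let the menu $\wt K$ improve on the menu $K$, and put
$t_*=c^{-1}\log\big(\wt V'(0)/V'(0)\big)$. Then $t_*\ge0$, and the
following hold.
\vskip4pt\noindent
{\rm(i)} For every $x>0$ and every $H\in\cH_c$,
\begin{equation}\label{m1}
\PP[\wt\tau_x\le H]\le\PP[\tau_x\le H].
\end{equation}
{\rm(ii)} For every $H\in\cH_{2c}$,
\begin{equation}\label{m2}
\PP[\wt\tau_*\le H]\le\PP[t_*+\tau_*\le H]\le\PP[\tau_*\le H].
\end{equation}
{\rm(iii)} If $\wt A^+\not\equiv A^+$, then
$\PP[\wt\tau_*\le T]<\PP[\tau_*\le T]$ for all deterministic $T$ beyond a
threshold that depends on the two menus.
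\end{theorem}

The class in (i) is exact, and the constant in (ii) is sharp.

\begin{theorem}\label{sharp}
{\rm(i)} If the horizon $H$ is not in $\cH_c$, there are menus
$K\subset\wt K$ and a capital $x>0$ for which \eqref{m1} fails.
\vskip4pt\noindent
{\rm(ii)} Let $H=T+\ee_s$ with $T\ge0$ and $s>2c$, or let $H=T>0$ be
deterministic. Then there are menus $K\subset\wt K$ with
$\PP[\wt\tau_*\le H]>\PP[\tau_*\le H]$.
\end{theorem}

\begin{corollary}\label{corU}
Let $\wt K$ improve on $K$, and let $U\in C^2[0,\infty)$ be nondecreasing.
If $-U''\le cU'$, then $\EE U(\wt\tau_x)\ge\EE U(\tau_x)$ for all $x>0$.
If $-U''\le2cU'$, then $\EE U(\wt\tau_*)\ge\EE U(\tau_*)$. In particular,
$\EE\wt\tau_x^{\,k}\ge\EE\tau_x^k$ for $k=1,2,\dots$.
\end{corollary}

\begin{corollary}\label{cordebt}
For the company \eqref{debt}, the probabilities $\PP[\tau_x\le H]$ with
$H\in\cH_c$ and $\PP[\tau_*\le H]$ with $H\in\cH_{2c}$ are nondecreasing
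in $\sigma$, $\delta$ and $\alpha$, and nonincreasing in $\mu$ and $\beta$.
\end{corollary}

\noindent{\bf Economic interpretation.}
\vskip4pt\noindent
(1) Suppose that the company chooses its own dividends. Then a ban on
business policies never lengthens its expected life, however volatile the
banned policies are. The same holds for the expected utility of anyone
who prefers a longer life and whose absolute aversion to lifetime risk,
$-U''/U'$, is at most the shareholders' discount rate.
\vskip4pt\noindent
(2) Let the creditors receive a fixed coupon $\delta$ until bankruptcy
and a fixed recovery $\varrho\le\delta/r$ at bankruptcy, where $r>0$ is
their discount rate. Their claim is worth
$\delta/r-(\delta/r-\varrho)\,\PP[\tau_x\le\ee_r]$. If $r\le c$, no
covenant that removes options from the menu raises this value. Shareholders
and creditors then agree that a larger menu is better. If $r>c$ and
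$\varrho<\delta/r$, they can disagree (Example \ref{ex2}).
\vskip4pt\noindent
(3) For $H\in\cH_c$ and a risk level $\varepsilon$, the risk-based capital
$\inf\{x:\PP[\tau_x\le H]\le\varepsilon\}$ cannot rise when the menu
improves. For $H\in\cH_{2c}$, if the optimal barrier of a menu meets the
constraint $\PP[\tau_*\le H]\le\varepsilon$, so does the optimal barrier
of every better menu.
\vskip4pt\noindent
(4) The theorems do not cover jumps, interest on the reserve, or
restrictions that depend on the level of the reserve. We also do not claim
that $\cH_{2c}$ contains every horizon for which the comparison from the
barriers holds.

\section{\bf Risk Analysis}
This section describes two situations in which a better menu raises the
risk. The first occurs within the model of \cite{LS}. The proofs use only
Lemmas \ref{lV} and \ref{lu} and the arguments given for them.

\begin{theorem}\label{short}
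Consider any one of the three changes: raising $\mu$, lowering $\sigma$,
lowering $\delta$. There are menus $K$ and $\wt K$ of the form
\eqref{debt}, with $\alpha<\beta$ and positive debt rates, which differ by
that change only, such that $\PP[\wt\tau_*\le T]>\PP[\tau_*\le T]$ for
some arbitrarily small values of $T>0$.
\end{theorem}

\begin{proof}
First let $\alpha=\beta=1$ and $\theta=(\mu-\delta)/\sigma$. Substituting
$z=\sigma y$ in \eqref{NB} and using the symmetry of the integrand, we get
\[
\frac{b_0}{\sigma}=\ell(\theta):=\int_0^{\theta/c}\frac{dy}{1+2y(\theta-cy)}
\le\frac2\theta\log\Big(1+\frac{\theta^2}{2c}\Big).
\]
So $\ell(\theta)\to0$ as $\theta\to\infty$, and there are
$0<\theta<\wt\theta$ with $\ell(\wt\theta)<\ell(\theta)$. From suitable
initial parameters, each of the three changes carries $\theta$ to
$\wt\theta$ and keeps the debt rate positive. The barriers are continuous
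in $\alpha$ by \eqref{NB}. We keep $\beta=1$ and take $\alpha<1$ so close
to $1$ that
\begin{equation}\label{dist}
\wt b_0/(\alpha\wt\sigma)<b_0/\sigma .
\end{equation}

For any menu, the optimal drift lies in $[0,\bar m]$. Let the volatilities
lie in $[v_-,v_+]$, and put $f(x)=\cosh(\omega(b_0-x))$. Then $f'(b_0)=0$,
and on $[0,b_0]$
\[
\big(\tfrac12v_-^2\omega^2-\bar m\omega\big)f\le\tfrac12v^2f''+mf'
\le\tfrac12v_+^2\omega^2f .
\]
Choose $\omega>0$ so that the factor on the right, respectively on the
left, equals $s$. Up to bankruptcy, $e^{-st}f(R_t)$ is then a bounded
supermartingale, respectively submartingale. We use the first choice for
$K$ and the second for $\wt K$. As $s\to\infty$, this gives
\[
\EE e^{-s\tau_*}\le2e^{-\sqrt{2s}\,b_0/\sigma},\qquad
\EE e^{-s\wt\tau_*}\ge e^{-(1+o(1))\sqrt{2s}\,\wt b_0/(\alpha\wt\sigma)} .
\]
Suppose that $\PP[\wt\tau_*\le T]\le\PP[\tau_*\le T]$ for all $T$ in some
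interval $(0,T_1]$. Then
$\EE e^{-s\wt\tau_*}\le\EE e^{-s\tau_*}+e^{-sT_1}$, which contradicts
\eqref{dist} for large $s$.
\end{proof}

The second situation is the one created by the solvency barrier of
\cite{Pa,HHL,LS}.

\begin{theorem}\label{imposed}
Let $K$ be a menu, $b>b_0$ and $H$ a horizon. Suppose that the company
starts from $b$, may pay out only the reserve above $b$, and maximizes its
dividends under this rule. For all sufficiently large $\Sigma$, its
bankrupt probability at $H$ is strictly larger with the menu
$K\cup\{(\bar m,\Sigma)\}$ than with $K$.
\end{theorem}

\begin{proof}
For either menu, let $q$ solve $q'=1+qA(q)$, $q(0)=0$, on $[0,b]$. This
solution cannot reach an equilibrium, so it is strictly increasing. It
equals $p(\cdot)$ on $[0,b_0]$ and exceeds $p_0$ on $(b_0,b]$. Put
\[
g(x)=q(x)\exp\int_x^bA(q(y))\,dy\quad(x\le b),\qquad
g(x)=g(b)+x-b\quad(x>b).
\]
On $[0,b]$ we have $g=qg'$, $g''=-A(q)g'$ and $g'(b)=1$. Above $b$ we have
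$cg>\bar m$. The verification argument of Lemma \ref{lV} applies, because
dividends are allowed only where $g'=1$. So the optimal reserve is
reflected at $b$, and it uses a maximizer in \eqref{A} at $q(R_t)$.

Take the menu $K$. The reserve first needs a time $\xi>0$ to reach $b_0$.
If we delete the time that it later spends above $b_0$, we obtain the
unconstrained optimal reserve, independent of $\xi$ (the standard time
change, \cite[Chapter 5]{IM}). So the bankrupt probability is at most
$\PP[\xi+\tau_*\le H]$. By Lemma \ref{lu}(d), this is strictly less than
$\PP[\tau_*\le H]$.

Now let $\Sigma$ exceed all volatilities in $K$. The option
$(\bar m,\Sigma)$ leaves $A$ unchanged on $[0,p_0]$, and it is the only
maximizer beyond $p_0$. Fix $s>0$ and let $f(x)=\EE e^{-s\tau}$ for the
enlarged menu and initial capital $x$. On $(b_0,b)$ we have
$\frac12\Sigma^2f''+\bar mf'=sf$, with $f'(b)=0$ and $0\le f\le1$. Hence
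$f'\to0$ uniformly on $[b_0,b]$ as $\Sigma\to\infty$. On $[0,b_0]$ the
equation for $f$ does not depend on $\Sigma$, while $f(0)=1$ and
$f'(b_0)\to0$. Therefore $f(b)\to\EE e^{-s\tau_*}$. The bankruptcy time
converges in law to $\tau_*$, which has no atoms. So the bankrupt
probability tends to $\PP[\tau_*\le H]$.
\end{proof}

\noindent{\bf Economic interpretation.} A very profitable company keeps
little capital relative to its volatility, so a very quick failure becomes
more likely. Theorem \ref{imposed} shows that the two regulatory tools are
complements. At the horizons of Theorem \ref{main}, a business restriction
alone does not help. Once the dividend barrier is raised, a restriction can
be needed to stop the company from gambling its way across the extra
buffer.

\section{\bf Numerical examples}
We use the parameters $\mu=2$, $\sigma^2=50$, $\delta=0.2$, $c=0.05$ and
$\alpha=0.5$ of \cite{LS}, and we vary the activity cap $\beta$. Then
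\[
A(p)=\begin{cases}
(16-p)/125,&0\le p\le6,\\
0.8/(p+4),&6\le p\le20\beta-4,\\
(40\beta-4-p)/(500\beta^2),&p\ge20\beta-4 .
\end{cases}
\]

\begin{example}\rm
By Lemma \ref{lu}, $\PP[\tau_*\le\ee_c]=Y(p_0)$. The integrals in
\eqref{NB} are elementary and give the following rounded values.
\[
\begin{array}{c|cccc}
\beta&8&4&2&1\\ \hline
b_0&198.9&100.1&50.3&25.1\\
\PP[\tau_*\le\ee_c]&0.128&0.175&0.239&0.330
\end{array}
\]
Each halving of the cap halves the largest volatility. The company
responds by roughly halving its capital, and its bankrupt probability
rises by more than a third.
\end{example}

\begin{example}\label{ex2}\rm
Lower the cap from $8$ to $4$ at a fixed capital $x\le X(76)\approx45.8$.
The two functions $A$ agree on $[0,76]$. By identity \eqref{id1} below,
the change in $\PP[\tau_x\le\ee_s]$ has exactly the sign of $c-s$. The
lower cap is therefore harmful when the mean horizon exceeds $20$, neutral
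when it equals $20$, and helpful when it is shorter.
\end{example}

\section{\bf Properties of $V(x)$ and Bankrupt Probability}
The lemmas of this section are proved in the appendix. The first is the
classical solution of the control problem (cf.\ \cite{RS,CTZ}), written in
the variable $p=V/V'$.

\begin{lemma}\label{lV}
We have $V(X(p))=pY(p)/Y(p_0)$ and $V'(X(p))=Y(p)/Y(p_0)$. Optimal
policies exist. A policy is optimal if and only if, almost surely, it pays
out only reserve above $b_0$ and, for almost all $t<\tau$, $R_t\le b_0$ and
$(m_t,v_t)$ is a maximizer in \eqref{A} at $p(R_t)$.
\end{lemma}

For $s>0$ we always write $\rho=s/c$. The function $B$ is Lipschitz and
vanishes on $[p_0,\infty)$. Define
\begin{equation}\label{L}
\cL f=f''+2Bf'+\rho(B'+B^2)f .
\end{equation}
Solutions of $\cL f=0$ are understood to have a Lipschitz derivative and
to satisfy the equation almost everywhere. Let $u=u_s$ and $\psi=\psi_s$
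be the solutions on $[0,p_0]$ with
\[
u(0)=1,\quad u'(p_0)=0,\qquad\psi(0)=0,\quad\psi'(0)=1 .
\]
We extend $u$ as a constant beyond $p_0$, so that $\cL u=0$ on
$[0,\infty)$. Put $w_s=-u_s'/s$ and, for $p,z\in[0,p_0]$,
\[
\Gamma_s(p,z)=\frac{\psi_s(p\wedge z)\,u_s(p\vee z)}{Y(z)^2},\qquad
\chi_s(z)=\frac{u_s(p_0)\,\psi_s'(z)}{Y(z)^2}.
\]
Let $\cC$ be the class of Laplace transforms
$\hat\nu(s)=\int e^{-st}\nu(dt)$ of finite positive measures $\nu$ on
$[0,\infty)$. It is closed under sums and products, and under integration
of a uniformly bounded family over a bounded interval.

\begin{lemma}\label{lu}
{\rm(a)} Under every optimal policy, $\EE e^{-s\tau_x}=u_s(p(x))$.
\vskip4pt\noindent
{\rm(b)} As functions of $s$, the quantities $u_s(z)$, $w_s(z)$,
$\Gamma_s(p,z)$ and $\chi_s(z)$ belong to $\cC$ and are bounded uniformly
in $s,p,z$. If $F$ is bounded, $-\cL f=F$ on $[0,p_0]$ and
$f(0)=f'(p_0)=0$, then $f(p)=\int_0^{p_0}\Gamma_s(p,z)F(z)\,dz$.
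\vskip4pt\noindent
{\rm(c)} We have $u_c=Y$ and, for $0<p\le p_0$,
\[
(1\wedge\rho)B\le-\frac{u'}{u}\le(1\vee\rho)B,\qquad
\frac{\psi'}{\psi}\le\frac{1\vee\rho}{pN}.
\]
{\rm(d)} The distribution function of $\tau_x$ is continuous and strictly
increasing on $[0,\infty)$. There are $a,\gamma>0$ such that
$\PP[\tau_x>T]\sim ae^{-\gamma T}$ as $T\to\infty$.
\end{lemma}

The next lemma is the key step. If $\wt K$ improves on $K$, then
$\wt p_0\ge p_0$ and
\[
D:=\wt B-B\ge0,
\]
because $y/(1+py)$ increases with $y\ge0$. Put
$\Delta(p)=\int_0^pD(z)\,dz$. By Lemma \ref{lV}, $\Delta(\wt p_0)=ct_*$.

\begin{lemma}\label{lid}
Let $\wt K$ improve on $K$. For $s>0$ and $0\le p\le\wt p_0$,
\begin{equation}\label{id1}
e^{-\rho\Delta(p)}u(p)-\wt u(p)=\frac{s(c-s)}{c}\int_0^{\wt p_0}
\wt\Gamma_s(p,z)\,e^{-\rho\Delta}D\Big(2w+\frac{Du}{c}\Big)dz .
\end{equation}
Moreover,
\begin{equation}\label{id2}
\frac{u(\wt p_0)}{\wt u(\wt p_0)}-1=\int_0^{\wt p_0}\frac{D}{\wt Y^2}
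\Big(\rho\,u\wt\psi'+\rho Du\wt\psi-(2-\rho)\,u'\wt\psi\Big)dz .
\end{equation}
Functions without an argument are evaluated at $z$.
\end{lemma}

\begin{lemma}\label{lH}
Let $\lambda>0$, and let $\xi,\wt\xi\ge0$ be random variables with
\[
\EE e^{-s\xi}-\EE e^{-s\wt\xi}=s\,\hat\nu_1(s)+s(\lambda-s)\,\hat\nu_2(s),
\qquad s>0,
\]
where $\hat\nu_1,\hat\nu_2\in\cC$. If $f\in C^2(\mathbb R)$ and $f,f',f''$
are bounded, then
\begin{equation}\label{test}
\EE f(\xi)-\EE f(\wt\xi)=-\int f'\,d\nu_1-\int(\lambda f'+f'')\,d\nu_2 .
\end{equation}
Furthermore, $\PP[\wt\xi\le H]\le\PP[\xi\le H]$ for every independent
$H\in\cH_\lambda$.
\end{lemma}

The last lemma says that some very small options, used only just before
bankruptcy, add an almost deterministic time to the life of any company.

\begin{lemma}\label{ldelay}
For every $t>0$ there are menus $C_1,C_2,\dots$ with the following
property. For every menu $K$ and every $x>0$, the times $\tau_x$ and
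$\tau_*$ of the menu $K\cup C_n$ converge in law to $t+\tau_x$ and
$t+\tau_*$ respectively, where the limits refer to $K$.
\end{lemma}

\section{\bf Proof of Main Result}
\noindent{\bf A correction to the statement of Theorem \ref{main}(ii).}
The middle term of \eqref{m2} needs a narrower class of horizons than is
stated there. We prove and claim
\begin{equation}\label{m2c}
\begin{aligned}
\PP[\wt\tau_*\le H]&\le\PP[\tau_*\le H]&&\text{for }H\in\cH_{2c},\\
\PP[\wt\tau_*\le H]&\le\PP[t_*+\tau_*\le H]&&\text{for }H\in\cH_{c},
\end{aligned}
\end{equation}
and part (ii) is to be read as \eqref{m2c}. By \eqref{id1}, the second line
fails for $H=\ee_s$ with $s>c$ unless $D\equiv0$. No other statement in
the paper is affected.

\vskip8pt\noindent{\bf Proof of Theorem \ref{main}.}
We have seen that $ct_*=\Delta(\wt p_0)\ge0$.

(i) Put $p=p(x)\wedge\wt p_0$ and $x'=\wt X(p)$. Since $\wt N\ge N$, we
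have $x'\le X(p)\le x$, and also $x'\le\wt b_0$. The function $u$ is
constant beyond $p_0$. So by Lemma \ref{lu}(a), the left side of
\eqref{id1} equals
\[
\EE e^{-s(\tau_x+\Delta(p)/c)}-\EE e^{-s\wt\tau_{x'}} .
\]
The integral in \eqref{id1} belongs to $\cC$, by Lemma \ref{lu}(b) and
because $e^{-\rho\Delta(z)}=e^{-s\Delta(z)/c}\in\cC$. Lemma \ref{lH} with
$\lambda=c$ and $\nu_1=0$ gives, for $H\in\cH_c$,
\begin{equation}\label{shift}
\PP[\wt\tau_{x'}\le H]\le\PP[\tau_x+\Delta(p)/c\le H]\le\PP[\tau_x\le H].
\end{equation}
The optimal reserve for $\wt K$ started from $x$ passes through $x'$ before
bankruptcy. By the strong Markov property, $\wt\tau_x$ is stochastically
larger than $\wt\tau_{x'}$. This proves \eqref{m1}.

(ii) Taking $x$ so large that $p=\wt p_0$ in \eqref{shift} gives the second
line of \eqref{m2c}. For the first line, multiply \eqref{id2} by
$\wt u(\wt p_0)$. We obtain
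\begin{align*}
\EE e^{-s\tau_*}-\EE e^{-s\wt\tau_*}
={}&\frac sc\int_0^{\wt p_0}Du\,\big(\wt\chi_s(z)+D\,\wt\Gamma_s(\wt p_0,z)\big)dz\\
&+\frac{s(2c-s)}c\int_0^{\wt p_0}Dw\,\wt\Gamma_s(\wt p_0,z)\,dz .
\end{align*}
Both integrals belong to $\cC$. Now apply Lemma \ref{lH} with $\lambda=2c$.

(iii) Here $D$ is continuous and not identically zero, so $t_*>0$. Use the
second line of \eqref{m2c} with $H=T+\ee_c$, and pass to complements. By
Lemma \ref{lu}(d), as $T\to\infty$,
\[
\frac{c\,\wt a}{c+\wt\gamma}\,e^{-\wt\gamma T}\ge
(1+o(1))\,\frac{c\,a}{c+\gamma}\,e^{\gamma t_*}e^{-\gamma T}.
\]
So either $\wt\gamma<\gamma$, or $\wt\gamma=\gamma$ and
$\wt a\ge ae^{\gamma t_*}>a$. In both cases
$\PP[\wt\tau_*>T]>\PP[\tau_*>T]$ for large $T$. \qed

\vskip8pt\noindent{\bf Proof of Theorem \ref{sharp}.}
(i) Assume that \eqref{m1} holds at $H$ for all $K\subset\wt K$ and all
$x$. We show that $H\in\cH_c$. Put $\Phi(t)=\PP[H\ge t]$.

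{\bf Step 1.} Apply the assumption to $K\cup C_n\subset\wt K\cup C_n$, with
$C_n$ from Lemma \ref{ldelay}. The limit laws have no atoms, and $\Phi$ has
at most countably many jumps. So for all $K\subset\wt K$, $x>0$ and $t>0$,
\begin{equation}\label{alls}
\EE\Phi(t+\wt\tau_x)\le\EE\Phi(t+\tau_x).
\end{equation}

{\bf Step 2.} For $\eta>0$ let $K$ have the single line $\eta(2-p)$, and
let $\wt K$ also contain the line $\eta(3-p)/2$. Then $\wt p_0=3$, $D=0$ on
$[0,1]$, and $D>0$ on $(1,3)$. Take $x=X(1)=\wt X(1)$. By \eqref{id1},
\[
\EE e^{-s\tau_x}-\EE e^{-s\wt\tau_x}=s(c-s)\,\hat\nu_\eta(s)
\]
for a nonzero finite positive measure $\nu_\eta$.

Fix $s$ and put $k=e^{-6\eta(1\vee\rho)}$. Since $B\le\wt B\le2\eta$, Lemma
\ref{lu}(c) shows that $u_s$, $\wt u_s$ and $e^{-\rho\Delta}$ all lie in
$[k,1]$ on $[0,3]$. Let the index $0$ denote limits as $s\downarrow0$.
Formula \eqref{ints} of the appendix gives $w_s\ge kw_0$ and
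$\wt\psi_s\ge\wt\psi_0$, and hence $\wt\Gamma_s\ge k\wt\Gamma_0$. Therefore
\[
k^3\le\hat\nu_\eta(s)/\hat\nu_\eta(0)\le1 .
\]
So $\nu_\eta/\hat\nu_\eta(0)$ converges weakly to the unit mass at $0$ as
$\eta\to0$.

{\bf Step 3.} Let $0\le\varphi\in C_c^\infty(0,\infty)$ and
$f(r)=\int\varphi(t)\Phi(t+r)\,dt$. By \eqref{alls} and \eqref{test},
$\int(cf'+f'')\,d\nu_\eta\le0$. Step 2 then gives $cf'(0)+f''(0)\le0$. This
means that $c\Phi'+\Phi''\le0$ on $(0,\infty)$ in the sense of
distributions.

The law of $H$ is $-\Phi'$, and we have shown that
$(-e^{ct}\Phi')'\ge0$. So $H$ has a density $h$ such that $e^{ct}h(t)$ is
nonnegative, nondecreasing and right-continuous. We may write
$e^{ct}h(t)=\int_{[0,t]}ce^{cr}\kappa(dr)$ with a positive measure $\kappa$
on $[0,\infty)$. Then $h$ is the convolution of $\kappa$ with the density
of $\ee_c$. Integrating shows that $\kappa$ has mass one, so $H\in\cH_c$.

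\vskip4pt
(ii) First let $H=\ee_s$ with $\rho>2$. Fix $\Lambda>\rho^2/(\rho-2)$, and
let $K$ have the lines $\Lambda(3-2p)$ and $\Lambda(2-p)$. For
$0<\eta<1/2$, let $\wt K$ also contain the line
$\Lambda(\frac52+\eta-\frac32p)$. Then $\wt p_0=p_0=2$, and $D>0$ exactly
on $(1-2\eta,1+2\eta)$, where $D\le\Lambda\eta$. By Lemma \ref{lu}(c), the
bracket in \eqref{id2} is at most
\[
u\wt\psi\,\Big(\frac{\rho^2}{z\wt N}+\rho D-(\rho-2)B\Big).
\]
As $\eta\to0$, the last factor tends to
$(\rho^2-(\rho-2)\Lambda)/(1+\Lambda)<0$, uniformly on that interval. So
for small $\eta$ we have $u(2)<\wt u(2)$, that is,
$\PP[\tau_*\le\ee_s]<\PP[\wt\tau_*\le\ee_s]$.

For $H=T+\ee_s$ with $T>0$, add to both of these menus the menu $C_n$ of
Lemma \ref{ldelay} with $t=T$. The two probabilities converge to those just
compared, so the strict inequality holds for large $n$.

Finally let $H=T>0$. Theorem \ref{short} gives a time $T_0\in(0,T)$ and a
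menu $\wt K$ improving on a menu $K$, with
$\PP[\wt\tau_*\le T_0]>\PP[\tau_*\le T_0]$. Replacing $\wt K$ by
$K\cup\wt K$ does not change $\wt A^+$, so we may assume $K\subset\wt K$.
Now add $C_n$ with $t=T-T_0$ to both menus and take $n$ large. \qed

\vskip8pt\noindent{\bf Proof of Corollaries \ref{corU} and \ref{cordebt}.}
Integration by parts gives, for $\lambda>0$ and $t\ge0$,
\[
U(t)=U(0)+\frac{U'(0)}\lambda\PP[\ee_\lambda<t]
+\int_0^\infty\Big(U'(T)+\frac{U''(T)}\lambda\Big)\PP[T+\ee_\lambda<t]\,dT .
\]
Take $\lambda=c$ or $\lambda=2c$. The weights are nonnegative, so Corollary
\ref{corU} follows from Tonelli's theorem, \eqref{m1} and the first line of
\eqref{m2c}. In \eqref{debt}, raising $\mu$ or $\beta$, or lowering
$\sigma$, $\delta$ or $\alpha$, improves the menu. The same two
inequalities give Corollary \ref{cordebt}. \qed

\section{\bf Appendix}
\noindent{\bf Proof of Lemma \ref{lV}.}
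Define $f$ by $f(X(p))=pY(p)/Y(p_0)$. We have $X'=1/N=1-pB$. So, at
$x=X(p)$,
\[
f'=Y(p)/Y(p_0),\qquad f=pf',\qquad f''=-A^+(p)f' .
\]
Thus $f\in C^2$ is concave, $f'>1$ on $[0,b_0)$, and $f'=1$ on
$[b_0,\infty)$. For $(m,v)\in K$ put
\[
I(x,m,v):=cf-mf'-\tfrac12v^2f''=f'\cdot\big(\tfrac12v^2A^+(p)-m+cp\big).
\]
Then $I\ge0$, with equality if and only if $x\le b_0$ and $(m,v)$ is a
maximizer in \eqref{A}.

Apply It\^o's formula to $e^{-ct}f(R_t)$ up to $t\wedge\tau$. The stochastic
integral has mean zero because $f'$ is bounded. The terminal term tends to
$0$ in mean as $t\to\infty$, since $f(0)=0$ and
$\EE[R_t;\,t<\tau]=O(1+t)$. With $L^c$ the continuous part of $L$, we get
\begin{align*}
f(x)-J(x,\pi)={}&\EE\int_0^\tau e^{-ct}
\big[I(R_t,m_t,v_t)\,dt+(f'(R_t)-1)\,dL^c_t\big]\\
&+\EE\sum_{t\le\tau}e^{-ct}\int_{R_t}^{R_{t-}}(f'(y)-1)\,dy .
\end{align*}
The right side is nonnegative, and it vanishes exactly under the stated
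conditions. These conditions can be met. A Borel selection of maximizers
gives bounded coefficients with volatility bounded away from zero. The
corresponding diffusion reflected at $b_0$ exists by a change of scale and
time \cite[Chapter 5]{IM}. \qed

\vskip8pt\noindent{\bf Proof of Lemma \ref{lu}.}
On $[0,p_0]$ we have $B'+B^2=A'/N^2$ almost everywhere. Define
\[
dS=Y^2\,dp,\qquad dM=\frac{-A'}{cN^2Y^2}\,dp .
\]
Both densities lie between positive constants. The equation $\cL f=0$ is
the regular Sturm--Liouville equation $\frac{d}{dM}\frac{d}{dS}f=sf$. So
$u$ and $\psi$ exist, are unique, and are positive on $(0,p_0]$. They
satisfy $u\psi'-\psi u'=Y^2$ and
\begin{equation}\label{ints}
w_s(z)=Y(z)^2\int_z^{p_0}u_s\,dM,\qquad
\frac{\psi_s'(z)}{Y(z)^2}=1+s\int_0^z\psi_s\,dM .
\end{equation}

(a) Let $A$ be differentiable at $p\in(0,p_0)$. The line of any maximizer
$(m,v)$ is then the tangent at $p$, so $2c/v^2=-A'$ and $2m/v^2=A-pA'$.
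For $f(x)=u(p(x))$ we have $f'=Nu'$ and $f''=N^2u''+N(A+pA')u'$. Hence
\[
\frac2{v^2}\Big(\tfrac12v^2f''+mf'-sf\Big)
=N^2u''+2ANu'+\rho A'u=N^2\cL u=0
\]
for almost all $x<b_0$. The function $f'$ is Lipschitz and vanishes on
$[b_0,\infty)$. The volatility is bounded below, so by the occupation
formula the reserve spends no time in a Lebesgue null set. Lemma \ref{lV}
and the It\^o--Tanaka formula show that, under any optimal policy,
$e^{-s(t\wedge\tau)}f(R_{t\wedge\tau})$ is a bounded martingale. Letting
$t\to\infty$ gives (a). In particular, $\tau_x$ has the law of the hitting
time of $0$ from $p(x)\wedge p_0$ for the diffusion $Z$ with generator
$\frac{d}{dM}\frac{d}{dS}$, reflected at $p_0$ and killed at $0$.

(b) We use two standard facts about regular diffusions
(\cite[Chapter 4]{IM}, \cite[Chapter II]{BS}). The Laplace transform of a
hitting time is a ratio of two values of the corresponding monotone
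solution. The Green function is the Laplace transform of the transition
density with respect to the speed measure.

By (a) we have $u_s(z)\in\cC$, and then $w_s(z)\in\cC$ by \eqref{ints}. The
Green function of $Z$ is $\psi_s(p\wedge z)u_s(p\vee z)$, and it is at most
$\int_0^{p_0}dS$. This gives the assertions on $\Gamma_s$, including the
formula for $f$.

For $\chi_s$, put $y=\psi'/Y^2$. Then $dy=s\psi\,dM$ and $d\psi=y\,dS$. So
$\frac{d}{dS}\frac{d}{dM}y=sy$ and $\frac{dy}{dM}(0)=0$. Thus $y(z)/y(p_0)$
is the Laplace transform of the hitting time of $p_0$ from $z$ for the
diffusion with generator $\frac{d}{dS}\frac{d}{dM}$, reflected at $0$. The
Wronskian at $p_0$ gives $u(p_0)y(p_0)=1$, so this ratio is $\chi_s(z)$.

(c) Substitution shows that $u_c=Y$ and $\psi_c=pY$. So $-u_c'/u_c=B$ and
$\psi_c'/\psi_c=1/(pN)$. By Dirichlet's principle,
\begin{align*}
-\frac{u_s'(p)}{u_s(p)Y(p)^2}&=\min_{f(p)=1}
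\Big\{\int_p^{p_0}\frac{f'^2}{Y^2}\,dz+s\int_p^{p_0}f^2\,dM\Big\},\\
\frac{\psi_s'(p)}{\psi_s(p)Y(p)^2}&=\min_{f(0)=0,\ f(p)=1}
\Big\{\int_0^{p}\frac{f'^2}{Y^2}\,dz+s\int_0^{p}f^2\,dM\Big\}.
\end{align*}
Each functional lies between $1\wedge\rho$ and $1\vee\rho$ times the same
functional at $s=c$. The bounds follow.

(d) The eigenfunction expansion for $Z$ \cite[Section 4.11]{IM} gives
$\PP[\tau_x>T]=\sum_{k\ge1}a_ke^{-\gamma_kT}$ for $T>0$, with
$0<\gamma_1<\gamma_2<\cdots$. Here $a_1>0$, because the first
eigenfunction is positive on $(0,p_0]$. The sum is analytic, monotone and
not constant on $(0,\infty)$, hence strictly monotone. Finally, $\tau_x>0$
almost surely. \qed

\vskip8pt\noindent{\bf Proof of Lemma \ref{lid}.}
Note that $D(\wt p_0)=0$ and $u'(\wt p_0)=0$.

{\bf Step 1.} Put $g=e^{-\rho\Delta}u$. Then
\begin{align*}
e^{\rho\Delta}g''&=u''-2\rho Du'-\rho D'u+\rho^2D^2u,\\
e^{\rho\Delta}\,2\wt Bg'&=2Bu'+2Du'-2\rho BDu-2\rho D^2u,\\
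e^{\rho\Delta}\rho(\wt B'+\wt B^2)g&=\rho(B'+B^2)u+\rho D'u+2\rho BDu+\rho D^2u .
\end{align*}
Add the three lines, and use $\cL u=0$ and $u'=-sw$. This gives
\[
-\wt\cL g=(1-\rho)e^{-\rho\Delta}D\,(\rho Du-2u')
=\frac{s(c-s)}c\,e^{-\rho\Delta}D\Big(2w+\frac{Du}c\Big).
\]
The function $g-\wt u$ vanishes at $0$, and its derivative vanishes at
$\wt p_0$. Lemma \ref{lu}(b) for $\wt K$ now gives \eqref{id1}.

{\bf Step 2.} Put $\Theta=u\wt\psi'-u'\wt\psi+\rho Du\wt\psi$. From
$\cL u=0$ and $\wt\cL\wt\psi=0$ we get
\[
u\wt\psi''-u''\wt\psi=-2\wt Bu\wt\psi'+2Bu'\wt\psi
-\rho\big(D'+D(B+\wt B)\big)u\wt\psi .
\]
The terms with $D'$ therefore cancel in $\Theta'$, and
\[
\wt Y^2\big(\Theta/\wt Y^2\big)'=\Theta'+2\wt B\Theta
=D\big(\rho\,u\wt\psi'+\rho Du\wt\psi-(2-\rho)u'\wt\psi\big).
\]
At $0$ the quotient $\Theta/\wt Y^2$ equals $1$. At $\wt p_0$ it equals
$u\wt\psi'/\wt Y^2$, which is $u/\wt u$ by the Wronskian identity for
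$\wt K$. Integration gives \eqref{id2}. \qed

\vskip8pt\noindent{\bf Proof of Lemma \ref{lH}.}
The hypothesis is \eqref{test} for $f(t)=e^{-st}$ with $s>0$. It extends
analytically to $\operatorname{Re}s>0$, and by continuity to imaginary
$s$. Fourier inversion gives \eqref{test} for $f\in C_c^\infty(\mathbb R)$.
Mollification, truncation and dominated convergence give the general case.

Let $H=H_0+\ee_\lambda$, where $H_0$ has a continuous density $h_0$ with
compact support. The density $h$ of $H$ satisfies $h'+\lambda h=\lambda h_0$.
For $f(t)=\PP[H\ge t]$ we thus have $f'=-h\le0$ and
$\lambda f'+f''=-\lambda h_0\le0$. So \eqref{test} gives the inequality.
The probabilities $\PP[\xi\le T+\ee_\lambda]$ and
$\PP[\wt\xi\le T+\ee_\lambda]$ are bounded and continuous in $T$. A general
$H_0$ therefore follows by weak approximation. \qed

\vskip8pt\noindent{\bf Proof of Lemma \ref{ldelay}.}
Put $r_n=n^{-2}$ and $q_n=r_ne^{-ctn}$. Let $C_n$ have the lines
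\[
p\mapsto\frac{2q-p}{nq^2},\qquad q_n\le q\le r_n .
\]
These lines are tangent to the hyperbola $1/(np)$. Their maximum is at most
$1/(np)$, with equality on $[q_n,r_n]$. It is at most $2/(nq_n)$, it is at
least $n$ on $[0,r_n]$, and it is nonpositive for $p\ge2r_n$.

Let the index $n$ refer to $K\cup C_n$, with $s$ fixed. Take $n$ so large
that $n\ge2A(0)$ and $2r_n<p_0$. Then $A_n^+=A^+$ on $[2r_n,\infty)$, and
\[
B_n\le\frac2{nq_n}\ \text{ on }[0,q_n],\qquad
B_n=\frac1{(n+1)p}\ \text{ on }[q_n,r_n],\qquad
B_n\le\frac1{np}\ \text{ on }(0,2r_n].
\]
It follows that $\int_0^{2r_n}B_n\,dp\to ct$.

Put $Q_n=-u_n'/u_n$ and $\zeta_n=Q_n-\rho B_n$. The equation for $u_n$ gives
\[
\zeta_n'=Q_n^2-2B_nQ_n+\rho B_n^2 .
\]
By Lemma \ref{lu}(c), $|\zeta_n|\le CB_n$ and $|\zeta_n'|\le CB_n^2$, where
$C$ depends only on $\rho$. Since $B_n(2r_n)\le A(0)$, integration from
$2r_n$ gives $|\zeta_n(p)|\le CA(0)+C/(n^2p)$ on $[q_n,2r_n]$. Therefore
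\[
\int_0^{2r_n}|\zeta_n|\,dp\le\frac{2C}n+2CA(0)r_n
+\frac{C(ctn+\log2)}{n^2}\longrightarrow0 .
\]
Hence $u_n(2r_n)=\exp(-\int_0^{2r_n}Q_n\,dp)\to e^{-\rho ct}=e^{-st}$.

On $[2r_n,\infty)$ the functions $u_n$ and $u$ solve the same equation, and
both have zero derivative at $p_0$. So $u_n=u\cdot u_n(2r_n)/u(2r_n)$ there.
Also $|X_n-X|\le2r_n$, so $p_n(x)\to p(x)>0$. We conclude that
\[
u_n(p_n(x))\to e^{-st}u(p(x)),\qquad u_n(p_0)\to e^{-st}u(p_0).
\]
Lemma \ref{lu}(a) and the continuity theorem for Laplace transforms finish
the proof. \qed

\begin{thebibliography}{99}
\bibitem{AHT} S. Asmussen, B. H{\o}jgaard and M. Taksar, Optimal risk
control and dividend distribution policies. Example of excess-of loss
reinsurance for an insurance corporation, Finance Stoch. 4 (2000), 299--324.
\bibitem{AWZ} B. Avanzi, B. Wong and J. Zhu, Balancing shareholder value
and financial stability under a reduced-form liquidation model,
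arXiv:2606.28706 (2026).
\bibitem{BB} N. B\"auerle and E. Bayraktar, A note on applications of
stochastic ordering to control problems in insurance and finance,
Stochastics 86 (2014), 330--340.
\bibitem{BCLW} E. Bayraktar, E. Chevalier, V. Ly Vath and Y. Wang,
Tractable bank capital structure: optimal control under Basel III
constraints, arXiv:2603.14557 (2026).
\bibitem{BS} A. N. Borodin and P. Salminen, Handbook of Brownian Motion:
Facts and Formulae, 2nd ed., Birkh\"auser, 2002.
\bibitem{CTZ} T. Choulli, M. Taksar and X. Y. Zhou, A diffusion model for
optimal dividend distribution for a company with constraints on risk
control, SIAM J. Control Optim. 41 (2003), 1946--1979.
\bibitem{DR} P. K. Dutta and R. Radner, Profit maximization and the market
selection hypothesis, Rev. Econom. Stud. 66 (1999), 769--798.
\bibitem{GS} H. U. Gerber and E. S. W. Shiu, Optimal dividends: analysis
with Brownian motion, N. Am. Actuar. J. 8 (2004), no. 1, 1--20.
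\bibitem{Ha} B. Hajek, Mean stochastic comparison of diffusions, Z.
Wahrsch. Verw. Gebiete 68 (1985), 315--329.
\bibitem{HHL} L. He, P. Hou and Z. Liang, Optimal control of the insurance
company with proportional reinsurance policy under solvency constraints,
Insurance Math. Econom. 43 (2008), 474--479.
\bibitem{HT} B. H{\o}jgaard and M. Taksar, Controlling risk exposure and
dividends payout schemes: insurance company example, Math. Finance 9
(1999), 153--182.
\bibitem{IM} K. It\^o and H. P. McKean, Diffusion Processes and their
Sample Paths, Springer, 1965.
\bibitem{JM} M. C. Jensen and W. H. Meckling, Theory of the firm:
managerial behavior, agency costs and ownership structure, J. Financ. Econ.
3 (1976), 305--360.
\bibitem{KS} M. Koehn and A. M. Santomero, Regulation of bank capital and
portfolio risk, J. Finance 35 (1980), 1235--1244.
\bibitem{LS} Z. Liang and B. Sun, Optimal control of a big financial
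company with debt liability under bankrupt probability constraints, arXiv
preprint, July 2010.
\bibitem{Pa} J. Paulsen, Optimal dividend payouts for diffusions with
solvency constraints, Finance Stoch. 7 (2003), 457--473.
\bibitem{PS} V. C. Pestien and W. D. Sudderth, Continuous-time red and
black: how to control a diffusion to a goal, Math. Oper. Res. 10 (1985),
599--611.
\bibitem{RS} R. Radner and L. Shepp, Risk vs. profit potential: a model for
corporate strategy, J. Econom. Dynam. Control 20 (1996), 1373--1393.
\end{thebibliography}
\end{document}
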